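\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\Ot}{\widetilde O}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spa}{\textsc{spa}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{\bf Profile-based optimal matchings in the Student/Project Allocation problem in $\Ot(m+nR)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Student/Project Allocation problem} (\spa), $n_1$ students rank subsets of $n_2$ projects, and both projects and lecturers have quotas. Among the largest matchings, a \emph{greedy} one is lexicographically best at the top ranks and a \emph{generous} one is lexicographically best at the bottom ranks. Kwanashie, Irving, Manlove and Sng find either in $O(n_1^2Rm_2)$ time, where $m_2$ is the total length of the preference lists and $R$ is the largest rank. One near-linear minimum cost flow computation per rank gives $\Ot(Rm_2)$. We give randomised algorithms that, with high probability, find either matching in $\Ot(m_2+(n_1+n_2)R')$ time. Here $R'\le R$ is the number of distinct ranks that the matching uses, and $\Ot$ hides polylogarithmic factors only. Ties and lecturer lower quotas are allowed. The time is thus within a polylogarithmic factor of the input size, for any number of ranks, if the lists are complete, or if they have equal length and $n_2=O(n_1)$. Without lecturer quotas the bound becomes $\Ot(m_2+n_1R')$.
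\end{abstract}

\section{Introduction}
Each year university departments distribute project topics among their students. A student ranks the projects that she is prepared to take, a project has a limited number of places, and a lecturer can supervise a limited number of students. Choosing an allocation under these constraints is the \emph{Student/Project Allocation problem} (\spa) \cite{AIM07}. If lecturers have preferences too, one usually asks for a stable matching; see \cite{Man13} for a survey. This paper concerns the case in which only students have preferences.

\subsection{One-sided preferences and profile-based optimality}
The \emph{profile} of a matching records how many students receive a project of each rank. A \emph{greedy maximum matching} assigns as many students as possible, then maximises the number of first choices, then the number of second choices, and so on. A \emph{generous maximum matching} assigns as many students as possible, then minimises the use of the worst rank, then of the next worst, and so on.

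Let $n_1$ and $n_2$ be the numbers of students and projects, $m_2$ the total length of the lists, and $R$ the largest rank. Kwanashie, Irving, Manlove and Sng \cite{KIMS14} compute both kinds of matching in $O(n_1^2Rm_2)$ time, also with lecturer lower quotas, and ask whether this can be improved. For bipartite graphs with $n$ vertices and $m$ edges, and no lecturers, Irving et al.\ \cite{IKMMP06} and Huang et al.\ \cite{HKMM16} solve several profile-based problems in $\Ot(Rm\sqrt n)$ time. They treat one rank at a time and discard edges that no optimal solution can use. Throughout, $\Ot$ suppresses a fixed power of the logarithm of the input size.

\subsection{Approaches based on minimum cost flow}
Both problems are minimum cost flow problems, but the costs needed have $\Theta(R\log n_1)$ bits. For polynomially bounded data, Chen et al.\ \cite{CKL25} compute a minimum cost flow in $m^{1+o(1)}$ time, and Wice \cite{Wic26} recently achieved $\Ot(m)$ expected time. Applying the latter once per rank solves our problems in $\Ot(Rm_2)$ expected time. This is the best bound that we can derive from the literature. With $n$ students, $n$ projects and complete lists it is cubic in $n$, although the input is quadratic.

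\subsection{Our contribution}
Let $R'$ be the number of non-zero entries in the optimal profile, so that $R'\le\min\{R,n_1,n_2\}$. We show that a greedy or generous maximum matching can be found, with high probability, in
\[
\Ot\bigl(m_2+(n_1+n_2)R'\bigr)
\]
time. The whole computation spends polylogarithmic time per list entry, and each rank that is used adds only polylogarithmic time per student and project. If there are no lecturer quotas, the bound improves to $\Ot(m_2+n_1R')$. The running time is therefore $\Ot(m_2)$, with no factor of the form $m_2^{o(1)}$, in each of the following cases:
\begin{enumerate}
\item the lists are complete, or more generally $n_1n_2=\Ot(m_2)$;
\item $n_2=O(n_1)$, and the longest list exceeds the average length by at most a polylogarithmic factor;
\item there are no lecturer quotas, and the list lengths satisfy the condition in 2.
\end{enumerate}
In other cases, for example when a few lists are much longer than the rest, the second term can dominate and we do not obtain near-linear time.

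Several ingredients come from earlier work. We proceed rank by rank as in \cite{IKMMP06,HKMM16}. That one dual barrier potential can pay for a whole sequence of edge deletions is an idea of van den Brand et al.\ \cite{BCK24}. From Wice \cite{Wic26} we take the use of the cuts of a static congestion approximator as coordinates, a geometrically growing cost multiplier, and update frequencies that depend on the current state. Expanders were used to detect changing edges in \cite{BLN20}.

Each step of Wice's algorithm reads the whole graph. Our main new tool is a solver for sparse monotone systems whose running time is governed by the $\ell_1$ norm of its own output (Lemma \ref{solver}). We arrange that this norm is paid for by a decrease in the potential, and that the solver reaches the edges only through a sparse skeleton. The proofs do not use the minimum cost flow algorithms cited above.

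Section \ref{defs} gives the model and two known tools. Sections \ref{greedy} and \ref{generous} treat greedy and generous maximum matchings. Section \ref{lower} adds lower quotas, Section \ref{chat} considers instances without lecturer quotas, and Section \ref{concl} lists open problems.

\section{Preliminary definitions}\label{defs}
An instance $I$ of \spa\ has students $s_i$, projects $p_j$ and lecturers $l_k$. Project $p_j$ has upper quota $c_j$ and is offered by one lecturer $l(p_j)$. Lecturer $l_k$ has upper quota $d_k^+$. Each student lists her acceptable projects in order of preference, possibly with ties. The \emph{rank} of a project in her list is one more than the number of projects that she strictly prefers to it. A \emph{matching} $M$ gives each student at most one acceptable project and respects all quotas. We write $M(p_j)$ and $M(l_k)$ for the students assigned to $p_j$ and to $l_k$. After trivial preprocessing, no list is empty, every project is listed, every lecturer offers a project, and all upper quotas lie in $\{1,\dots,n_1\}$.

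We model $I$ by a bipartite graph whose edges are directed from left to right and have no capacities. The left vertices are $s_i$, $p'_j$ and $l'_k$, with supplies $1$, $c_j$ and $d_k^+$. The right vertices are $p_j$, $l_k$ and $\bot$, with demands $c_j$, $d_k^+$ and $n_1$. The edges are the acceptable pairs $(s_i,p_j)$, together with
\[
(s_i,\bot),\quad (p'_j,p_j),\quad (p'_j,l(p_j)),\quad (l'_k,l_k),\quad (l'_k,\bot).
\]
Integral flows meeting all supplies and demands correspond bijectively to matchings. The edge $(s_i,\bot)$ is used if $s_i$ is unassigned, and the other four edges displayed carry $c_j-|M(p_j)|$, $|M(p_j)|$, $d_k^+-|M(l_k)|$ and $|M(l_k)|$ respectively.

Let $\Sigma$ be the total supply. Add a left vertex $o$ with supply $2\Sigma$, a right vertex $o'$ with demand $2\Sigma$, and the edge $(o,o')$. Add also \emph{auxiliary edges} from $o$ to every old right vertex and from every old left vertex to $o'$. The resulting graph $G=(V,E)$ has $n=O(n_1+n_2)$ vertices and $m=O(m_2)$ edges. Let $B$ be its incidence matrix, with $+1$ at heads and $-1$ at tails, and let $b$ be the vector of demands, with supplies counted negatively. Put
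\[
\F=\{x\in\mathbb R^E: x\ge0,\ Bx=b\}.
\]
This polytope has integral vertices, and each of its faces is obtained by deleting edges. Our algorithms delete edges, and $E$, $B$ and $\F$ always refer to the current graph.

Fix a power of two $N=m^{O(1)}$ that exceeds $m$, every $|b_v|$, and a large absolute constant. We use a word RAM with $O(\log N)$-bit words. \emph{With high probability} means with probability at least $1-m^{-C}$, for any prescribed constant $C$. Products and quotients of vectors are taken entrywise.

The first tool is the congestion approximator of R\"acke, Shah and T\"aubig \cite{RST14} and Peng \cite{Pen16}, in the dual form given in \cite[Lemma 3.2]{Wic26}. Here $\Gamma\ge1$ is a known bound with $\Gamma=\Ot(1)$.

\begin{theorem}\label{cuts}
Let $H$ be a graph of size $N^{O(1)}$ without isolated vertices, whose edge weights $w_f$ are powers of two between $N^{-O(1)}$ and $N^{O(1)}$. In $\Ot(|E(H)|)$ time one can compute sets $S_i$, each a proper non-empty subset of a component, such that every vertex lies in $\Ot(1)$ of them and the following holds with high probability. Let $W_i$ be the weight of the edges with exactly one end in $S_i$, rounded up to a power of two. Up to a constant on each component, every $y\in\mathbb R^{V(H)}$ equals $\sum_i\lambda_i\one_{S_i}/W_i$ for some $\lambda$ with
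\[
\|\lambda\|_1\le\Gamma\sum_{f=vv'}w_f|y_v-y_{v'}|.
\]
\end{theorem}

An unweighted graph is a \emph{$\phi$-expander} if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. The second tool is due to Bernstein et al.\ \cite[Section 4.1]{BBP22}, building on \cite{SW19}.

\begin{theorem}\label{exp}
Let an initially empty simple graph on $n$ vertices undergo $N^{O(1)}$ adaptively chosen edge insertions and deletions. With high probability one can explicitly maintain, in $\Ot(1)$ amortised time per update, a partition of its edges into $\phi$-expanders with $1/\phi=\Ot(1)$, whose numbers of vertices sum to $\Ot(n)$.
\end{theorem}

The only randomised steps in Theorem \ref{exp} are static expander decompositions, each of which succeeds with high probability. We make polynomially many calls to these and to Theorem \ref{cuts}, and assume from now on that all of them succeed. We increase $\Gamma$ so that $\Gamma\ge16/\phi$, and let $\eps$ be the largest power of two not exceeding $10^{-6}\Gamma^{-3}$.

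\section{Greedy maximum matchings in \spa}\label{greedy}
Algorithm \ref{main} is built on a procedure \texttt{Restrict}. Its argument is an integral cost vector $\gamma$ with $\|\gamma\|_\infty\le N$, given as a list of its non-zero entries. Its task is to delete exactly those edges that vanish in every minimiser of $\gamma^\top x$ over $\F$. This replaces $\F$ by its optimal face. We write $\one_X$ for the indicator vector of the current edges in $X$.

\begin{algorithm}[t]
\small
\caption{\texttt{Fast-greedy-spa}}\label{main}
\begin{algorithmic}[1]
\REQUIRE \spa\ instance $I$;
\STATE construct $G$ and initialise the slacks $\sigma$ and the weights $a$;
\STATE \texttt{Restrict}$(\one_X)$, where $X$ is the set of auxiliary edges;
\STATE \texttt{Restrict}$(\one_X)$, where $X$ is the set of edges $(s_i,\bot)$;
\FOR{$r=1,\dots,R$}
\STATE if the set $X$ of remaining edges of rank $r$ is non-empty, \texttt{Restrict}$(-\one_X)$;
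\ENDFOR
\STATE \texttt{Restrict}$(\gamma)$, with independent uniform costs from $\{1,\dots,N\}$ on the edges $(s_i,p_j)$;
\STATE return the remaining edges $(s_i,p_j)$;
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{\texttt{Restrict}$(\gamma)$}\label{restrict}
\begin{algorithmic}[1]
\STATE $\tau=N^{-3}$;
\WHILE{$\tau<N^6$}
\STATE $y=$ \texttt{Get-step}$(\gamma,\tau)$;
\STATE implicitly add $\Delta=\tau\gamma+B^\top y$ to $\sigma$, and update the weights $a$;
\STATE $\tau=9\tau/8$;
\ENDWHILE
\STATE delete every edge with $a_e<N^{-2}/2$;
\end{algorithmic}
\end{algorithm}

Every edge has a \emph{slack} $\sigma_e>0$, which is kept from one call to the next, and a stored \emph{weight} $a_e$ with
\begin{equation}\label{approx}
|a_e\sigma_e-1|\le\eps .
\end{equation}
Initially $\sigma_{vv'}=y_v+y_{v'}$, where $y_v$ is the least power of two that is at least $\deg(v)/|b_v|$. A call to \texttt{Restrict} (Algorithm \ref{restrict}) consists of $O(\log N)$ \emph{rounds}. We will show that they drive up the slacks of precisely the edges that must be deleted.

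We first present the solver used by \texttt{Get-step}, then the skeleton, then \texttt{Get-step} itself. Finally we analyse a sequence of calls.

\subsection{Solving sparse monotone systems}
Let $J$ be a set of $N^{O(1)}$ indices, each either \emph{signed} or \emph{free}. We call a map $F(z)=Qz+q$ on $\mathbb R^J$ a \emph{sparse system} if:
\begin{itemize}
\item $z^\top Qz\ge0$ for all $z$;
\item all data are dyadic rationals with $O(\log N)$ bits, and the entries of $Q$ lie in $[-1,1]$;
\item in $\Ot(1)$ time we can obtain any entry of $q$, or list the non-zero entries of any row or column of $Q$.
\end{itemize}
A vector $z$ is \emph{$\delta$-feasible} if $z_j\ge0$ and $F_j(z)\ge-\delta$ for signed $j$, and $|F_j(z)|\le\delta$ for free $j$. An index is \emph{violated} if the zero vector fails the condition of $0$-feasibility there.

The next proof combines Tseng's forward-backward-forward direction \cite{Tse00} with exponentiated gradient updates \cite{KW97}, giving each coordinate its own clock.

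\begin{lemma}\label{solver}
Let $\eta\le1$ be a power of two with $1/\eta=\Ot(1)$. Suppose that a sparse system has a $0$-feasible vector with entries of magnitude $N^{O(1)}$, and that we are given a list of its $n_0$ violated indices. Then we can deterministically find a $2\eta$-feasible vector $z$, with $O(\log N)$-bit entries, and a number $K\ge\|z\|_1$ such that
\[
z^\top F(z)\le1-\eta K,
\]
in $\Ot(1+n_0+K)$ time.
\end{lemma}

\begin{proof}
Write each free variable as the difference of two signed variables, with components $F_j$ and $-F_j$. We may then assume that all indices are signed, and we take $K=\|z\|_1$. Dividing $F$ and $\eta$ by a power of two of size $\Ot(1)$, we may also assume that $\|Q\|_2\le1$, provided that we prove $z^\top F(z)\le\eta-\eta K$. Put $\hat F=F+\eta\one$.

\medskip\noindent{\bf The direction:} For a vector $w$ define
\[
\bar w=\max\{w-\hat F(w),0\},\qquad \xi=\max\{\hat F(w)-w,0\},\qquad d=\hat F(\bar w)-\xi .
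\]
With $u=w-\bar w=\hat F(w)-\xi$ we have $d=u-Qu$. Hence $2\langle d,u\rangle-\|d\|_2^2=\|u\|_2^2-\|Qu\|_2^2\ge0$. As $\xi\ge0$ and $\langle\xi,\bar w\rangle=0$, every $z'\ge0$ satisfies
\begin{equation}\label{dir}
\langle d,w-z'\rangle\ge\tfrac12\|d\|_2^2+\langle\hat F(\bar w),\bar w-z'\rangle .
\end{equation}

\noindent{\bf The process:} Let $\varphi(s)=\cosh(\max\{s-1,0\})-1$. Then $\varphi''\le1+\varphi$ almost everywhere, and $1+\varphi$ varies by a factor of at most $\mathrm e$ on an interval of length one. Let $L$ be a sufficiently large multiple of $\log N$, and let $T\in[L/\eta,2L/\eta)$ be a power of two.

We simulate a process over times $t\in[0,T]$. The vector $w$ starts at zero and is piecewise constant. It determines $\bar w$ and $d$, and we put $\omega(t)=-\int_0^t d$. To \emph{refresh} $j$ is to record $\omega_j^0=\omega_j$ and to set $w_j$ to $\varphi'(\omega_j)$, rounded towards zero. Initially $\omega^0=0$. At each multiple of a small power of two $\delta$, we refresh every $j$ for which
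\begin{enumerate}
\item[(a)] $|\omega_j-\omega_j^0|\ge1/2$, or
\item[(b)] $\omega_j^0>0$ and time $t_j$ has passed since its last refresh, where $t_j$ is a power of two with $1/32\le t_j(1+\varphi(\omega_j^0))\le1/8$.
\end{enumerate}
The output is $z=T^{-1}\int_0^T\bar w$.

While all recorded values are at most $L$, we have $\|d\|_\infty\le N^{O(1)}$. We can therefore fix $\delta$ and the rounding precision, both $N^{-O(1)}$, so that during this period $\delta\le t_j$ and $|\omega_j-\omega_j^0|\le1$, and rounding affects $\int\langle d,w\rangle$ by at most $1$.

\medskip\noindent{\bf The regret bound:} Consider a time interval $Y$ that starts at time zero or at a refresh of $j$, and has no refresh of $j$ in its interior. If $\omega_j^0\le0$, then $\varphi(\omega_j)=w_j=0$ throughout $Y$. Otherwise, by Taylor's theorem, the Cauchy--Schwarz inequality and (b), the increase of $\varphi(\omega_j)$ over $Y$ is at most
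\[
-\varphi'(\omega_j^0)\int_Yd_j+2(1+\varphi(\omega_j^0))\Bigl(\int_Yd_j\Bigr)^2
\le-\varphi'(\omega_j^0)\int_Yd_j+\frac14\int_Yd_j^2 .
\]
Let $\Phi(t)=\sum_j\varphi(\omega_j(t))$. Summing over all intervals and using \eqref{dir}, we obtain, for every $z'\ge0$,
\begin{equation}\label{regret}
\Phi(t)+\frac14\int_0^t\|d\|_2^2+\int_0^t\langle\hat F(\bar w),\bar w-z'\rangle\le\langle\omega(t),z'\rangle+1 .
\end{equation}
By the first property of a sparse system, \eqref{regret} remains true with $\hat F(z')$ in place of $\hat F(\bar w)$.

Apply this second form with $z'$ the promised $0$-feasible vector. For $s=\max\{0,\max_j\omega_j(t)\}$ it gives $\varphi(s)\le N^{O(1)}(s+T)$, with an exponent independent of $L$. Thus $s\le L$ if $L$ was chosen large enough. By induction over the refresh times, $\omega\le L\one$ and \eqref{regret} hold on all of $[0,T]$.

Now $\hat F(z)=T^{-1}\int_0^T(d+\xi)\ge-\omega(T)/T\ge-\eta\one$, so $z$ is $2\eta$-feasible. Taking $z'=0$ in \eqref{regret} and using the convexity of $v\mapsto v^\top\hat F(v)$ gives $z^\top\hat F(z)\le1/T\le\eta$. This is the required inequality.

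\medskip\noindent{\bf The running time:} Apply the second form of \eqref{regret} with $z'=z$, the output itself. Since $\bar w\ge0$,
\[
\int_0^t\langle\hat F(z),\bar w-z\rangle\ge-\eta\int_0^T\|\bar w\|_1-1=-\eta TK-1 .
\]
Hence $\Phi(t)+\frac14\int_0^t\|d\|_2^2\le K'$ for all $t$, where $K'=3LK+2$.

An interval $Y$ ended by (a) has $1/4\le T\int_Yd_j^2$, so there are at most $16TK'$ such intervals. The first refresh of an index is always of this kind, so at most $16TK'$ indices are ever refreshed. An interval ended by (b) has $\int_Y(1+\varphi(\omega_j))\ge1/(32\mathrm e)$. Summing over the indices that are ever refreshed, there are $O(T^2K')$ such intervals.

Initially $\bar w$ and $d$ have $\Ot(n_0)$ non-zero entries, and a refresh changes $\Ot(1)$ of their entries. We store only the indices touched, accumulate their integrals when their values change, and keep their next refresh times in a priority queue. The total time is $\Ot(1+n_0+K)$.
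\end{proof}

\subsection{A sparse skeleton}
Each edge $e$ has a \emph{class} $\bar a_e$, a power of two with $\bar a_e/8\le a_e\le\bar a_e$. During \texttt{Restrict}$(\gamma)$, each edge of $\supp\gamma$ forms a \emph{piece} by itself. The other edges of each class are partitioned into pieces by Theorem \ref{exp}. We write $\bar a_X$ for the class of a piece $X$.

The \emph{skeleton} $H$ has the vertices of $G$ and a new centre for each piece. A \emph{spoke} joins the centre of $X$ to each vertex of $X$. Spokes are directed so that each edge of $X$ corresponds to a directed path of two spokes, which it is said to \emph{use}. A spoke $f$ of $X$ that is used by $k_f$ edges has weight $w_f=\bar a_X2^{\lceil\log_2k_f\rceil}$. Its cost $\gamma_f$ is $\gamma_e$ if it is the first spoke of an edge $e\in\supp\gamma$, and zero otherwise.

Let $B_H$ be the incidence matrix of $H$. Given $\tau\ge0$ and potentials $y$ on $V(H)$, put
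\[
\Delta_f=\tau\gamma_f+(B_H^\top y)_f,\qquad \Delta_e=\tau\gamma_e+(B^\top y)_e .
\]
Then $\Delta_e$ is the sum of $\Delta_f$ over the two spokes used by $e$. Consequently $\sum_ea_e|\Delta_e|\le\sum_fw_f|\Delta_f|$.

\begin{lemma}\label{skeleton}
Suppose that the slacks always lie in $[N^{-2},N^{13}]$, and that in every round $a_e\Delta_e\ge-0.51$ for all $e$.
\begin{enumerate}
\item[(i)] The skeleton has $\Ot(n+|\supp\gamma|)$ spokes. For any $\tau\ge0$, any $y\in\mathbb R^V$ extends to $V(H)$ so that $\sum_fw_f|\Delta_f|\le\Gamma\sum_ea_e|\Delta_e|$.
\item[(ii)] Weights satisfying \eqref{approx}, the vector $Ba$, and the skeleton with an array of the edges using each spoke, can be maintained in total time
\[
\Ot\Bigl(m+\sum_{\text{rounds}}\Bigl(n+|\supp\gamma|+\sum_fw_f|\Delta_f|\Bigr)\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There are $O(\log N)$ classes, which gives the size bound. For an edge of $\supp\gamma$, give its centre the potential of its head. For any other piece $X$, give its centre a median $y_X$ of $y$, weighted by degrees in $X$. Integrating the expansion inequality over the level sets of $y$ gives
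\[
\sum_v\deg_X(v)|y_v-y_X|\le\phi^{-1}\sum_{vv'\in X}|y_v-y_{v'}| .
\]
The claim follows from $w_f\le2\bar a_Xk_f$ and $\bar a_e\le8a_e$.

(ii) We store the sum of all potentials used so far, and the sum of the values of $\tau$ in the current call. At the end of a call its cost contribution is added to a stored offset for each edge of $\supp\gamma$. Any slack can then be evaluated in $\Ot(1)$ time.

To \emph{inspect} $e$ is to recompute $a_e$ to $O(\log N)$ bits, so that $|a_e\sigma_e-1|\le\eps/4$. If its class is undefined or no longer valid, we choose a new one with $\bar a_e/4<a_e\le\bar a_e/2$. An edge is inspected whenever it enters a piece. In addition, each spoke $f$ of a piece $X$ has a counter, to which every round adds $\bar a_X|\Delta_f|$. When the counter exceeds $\eps/4$, we inspect all edges using $f$ and reset it. Thus after each update, $\sigma_e$ has moved by at most $\eps/(2a_e)$ since its last inspection, which proves \eqref{approx}.

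Between two choices of class, $\ln\sigma_e$ changes by at least $1/2$. In one round it changes by at most $3a_e|\Delta_e|$. This bounds the number of class changes. All other insertions and deletions are due to initialisation, to the final deletion of an edge, or to $\supp\gamma$. By Theorem \ref{exp}, the work on the pieces, including all entries of edges into pieces, is within the stated bound.

Finally consider an edge inspected because of the counter of $f$. If it entered the piece since that counter was last zero, charge the inspection to its entry. Otherwise it has accounted for at least $\eps/4$ of the sum of $k_f\bar a_X|\Delta_f|\le w_f|\Delta_f|$ over the intervening rounds.
\end{proof}

\subsection{Finding a step}
Fix a round, with slacks in $[N^{-2},N^{13}]$, and define
\[
\Theta=\min_y\sum_ea_e|\tau\gamma_e+(B^\top y)_e| .
\]
Put $\kappa=10^{-4}$. The number $\eta$ below is the same in every round and has $1/\eta=\Ot(1)$. The vector $x'$ is used only in the analysis.

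\begin{lemma}\label{step}
Suppose that $\F\neq\emptyset$. There is a procedure \texttt{Get-step} returning potentials $y$ on $V(H)$, for which there exist $K\ge0$ and $x'\in\mathbb R^E$ with $Bx'=b$ and the following properties. Write $u_e=a_e\Delta_e$ and $\chi_e=x'_e/a_e$.
\begin{enumerate}
\item[(i)] Every edge has $u_e\ge-\frac12-\kappa$, $\chi_e\ge-\kappa$ and $\chi_e+2u_e\ge1-\kappa$.
\item[(ii)] $\sum_e\bigl(x'_e\Delta_e-\ln(1+\Delta_e/\sigma_e)\bigr)\le2+\kappa\Theta-\eta K$.
\item[(iii)] The time taken is $\Ot(n+|\supp\gamma|+K)$, and $\sum_fw_f|\Delta_f|=\Ot(1+\Theta+K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{cuts} to $H$. Define $(D_1)_{fi}=w_f(B_H^\top\one_{S_i})_f/W_i$. Let $(D_2)_{ef}$ be $a_e/w_f$ if $e$ uses $f$, and zero otherwise. Every column of $D_1$ and of $D_2$ has $\ell_1$ norm at most $1$. The product $D=D_2D_1$ has entries $D_{ei}=a_e(B^\top\one_{S_i})_e/W_i$.

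For potentials $y^0$, let $h$ be the vector of values $w_f\Delta_f$. The potentials
\begin{equation}\label{pot}
y=y^0+\sum_i\lambda_i\one_{S_i}/W_i
\end{equation}
then have $(w_f\Delta_f)_f=h+D_1\lambda$ and $u=D_2h+D\lambda$. Both vectors have $\ell_1$ norm at most $\|h\|_1+\|\lambda\|_1$.

\medskip\noindent{\bf Choosing $y^0$:} Let $h^*$ be the least possible value of $\|h\|_1$. By Lemma \ref{skeleton}(i), $h^*\le\Gamma\Theta$. Start with $y^0=0$. A minimiser differs from $y^0$ by potentials of weighted variation at most $2\|h\|_1$. Hence, by Theorem \ref{cuts}, $h^*$ is the minimum of $\|h+D_1\lambda\|_1$ over $\|\lambda\|_1\le2\Gamma\|h\|_1$.

This function is convex and $1$-Lipschitz in the $\ell_1$ norm. So $O(\Gamma^2\log N)$ iterations of entropic mirror descent \cite{BT03} find a value at most $h^*+\|h\|_1/4$. If this value is at most $\|h\|_1/2$, update $y^0$ and repeat. Otherwise $\|h\|_1\le4h^*$ and we stop. We also stop if $\|h\|_1\le1$, so a fixed precision of $O(\log N)$ bits suffices. In $\Ot(|E(H)|)$ time we obtain
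\begin{equation}\label{gauge}
\|h\|_1\le4\Gamma\Theta+1 .
\end{equation}

\noindent{\bf A circuit for $u$:} The columns of $D_1$ and $D_2$ can be long, so we replace them by binary trees. Make a gate for every set $S_i$, every spoke and every edge.

Attach to the gate of $S_i$ a binary tree with one leaf, at depth $\log_2(W_i/w_f)$, for each spoke $f$ crossing $S_i$. Such a tree exists by Kraft's inequality. Join this leaf to the gate of $f$ with coefficient $(B_H^\top\one_{S_i})_f$. Attach to the gate of $f$ a binary tree with one leaf, at depth $\lceil\log_2k_f\rceil$, for each edge $e$ using $f$. Join this leaf to the gate of $e$ with coefficient $a_e/\bar a_e$. All tree nodes are gates, and all tree arcs have coefficient $1/2$. We build the trees of the first kind in $\Ot(|E(H)|)$ time. Those of the second kind are given implicitly by the arrays of Lemma \ref{skeleton}.

Let $C$ be the matrix of arc coefficients, with rows indexed by heads. The circuit is acyclic with depth $O(\log N)$. The absolute coefficients leaving a gate sum to at most $1$, and $\Ot(1)$ directed paths end at any gate. Thus all rows and columns of $(\Id-C)^{-1}=\sum_kC^k$ have $\ell_1$ norm at most $\Lambda$, for a fixed power of two $\Lambda=\Ot(1)$.

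Let $U$ and $P$ be the matrices selecting the set gates and the edge gates. Let $\bar h$ equal $h$ on the spoke gates and zero elsewhere. By construction, the columns of $P(\Id-C)^{-1}$ at the set gates form $D$, and those at the spoke gates form $D_2$. In particular $u=P(\Id-C)^{-1}(U^\top\lambda+\bar h)$.

\medskip\noindent{\bf The system:} Compute $r_i=\one_{S_i}^\top(b-Ba)/W_i$, where $b-Ba$ is extended by zero at the centres. The signed variables are $\lambda_i^+,\lambda_i^-$ for each set and $\mu_e,\pi_e$ for each edge. The free variables are $\nu_e$ for each edge, and vectors $\alpha,\theta$ indexed by the gates. With $\lambda=\lambda^+-\lambda^-$ and $g=\mu-\nu$, define
\begin{align*}
F_{\lambda^\pm}&=8\eps\one\pm(r-U\theta), & F_\nu&=\nu/2+\pi-P\alpha,\\
F_\mu&=P\alpha+\tfrac12\one, & F_\alpha&=(\Id-C)^\top\theta-P^\top g,\\
F_\pi&=\one-\nu, & F_\theta&=U^\top\lambda+\bar h-(\Id-C)\alpha .
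\end{align*}
If $z$ collects all the variables, the cross terms in $z^\top F(z)$ cancel, leaving
\begin{equation}\label{energy}
z^\top F(z)=r^\top\lambda+\theta^\top\bar h+8\eps\one^\top(\lambda^++\lambda^-)+\sum_e\bigl(\mu_e/2+\nu_e^2/2+\pi_e\bigr).
\end{equation}
The quadratic part is non-negative, so $F$ is a sparse system. Only $\lambda^\pm$ and the entries of $\theta$ at spoke gates can be violated. Hence $n_0=\Ot(|E(H)|)$.

The system has a polynomially bounded $0$-feasible vector. Raising the potentials of all right vertices by a suitable amount $N^{O(1)}$ makes $u\ge\frac12\one$, and Theorem \ref{cuts} expresses this change by a polynomially bounded $\lambda$. Take $\nu=\one$, $\pi=u-\frac12\one$ and $\mu=x/a$ for some $x\in\F$, and solve $F_\alpha=F_\theta=0$ for $\theta$ and $\alpha$. Then $a(\one+g)=x$, so $U\theta=D^\top g=r$, as required.

Apply Lemma \ref{solver} with $\eta=\eps/(4\Lambda)$, and return the potentials \eqref{pot}. Their precision depends only on $N$. Part (iii) follows from \eqref{gauge} and $\|\lambda\|_1\le K$. Multiplying the errors in $F_\theta$ and $F_\alpha$ by $(\Id-C)^{-1}$ and by its transpose shows that, entrywise,
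\begin{equation}\label{near}
\begin{gathered}
u\ge-\tfrac12-\eps,\qquad |u-\nu/2-\pi|\le\eps,\qquad \nu\le1+\eps,\\
|r-D^\top g|\le9\eps,\qquad |\theta_f-(D_2^\top g)_f|\le\eps\ \text{ for every spoke }f.
\end{gathered}
\end{equation}

\noindent{\bf The flow $x'$:} Let $b'=b-B(a(\one+g))$. This vector sums to zero on every component, and $|\one_{S_i}^\top b'|\le9\eps W_i$ by \eqref{near}. Lemma \ref{skeleton}(i) with $\tau=0$ and Theorem \ref{cuts} therefore give
\[
\tilde y^\top b'\le9\eps\Gamma^2\sum_ea_e|(B^\top\tilde y)_e|\qquad\text{for all }\tilde y\in\mathbb R^V .
\]
By linear programming duality, $b'=B(a\zeta)$ for some $\zeta$ with $\|\zeta\|_\infty\le9\eps\Gamma^2$. Put $x'=a(\one+g+\zeta)$. Then $Bx'=b$ and $\chi_e\ge1-\nu_e-9\eps\Gamma^2$. Together with \eqref{near} and $\pi\ge0$, this proves (i).

\medskip\noindent{\bf Proof of (ii):} Let $\psi(s)=s-\ln(1+s)$. For $s\ge-0.6$ we have $\psi(s)\le s^2$ and $\psi'(s)<1$. Considering the cases $s\le0$, $0<s\le p$ and $s>p$ gives $\psi(s)\le(s-p)^2+p$ for every $p\ge0$. By \eqref{near}, then, $\psi(u_e)\le\nu_e^2/2+\pi_e+2\eps^2$. If $|u_e|<\eps$ we use instead $\psi(u_e)\le\eps|u_e|$. Also, by \eqref{approx}, $\ln(1+\Delta_e/\sigma_e)$ and $\ln(1+u_e)$ differ by at most $5\eps|u_e|$. In all cases,
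\begin{equation}\label{logs}
u_e-\ln(1+\Delta_e/\sigma_e)\le\nu_e^2/2+\pi_e+7\eps|u_e| .
\end{equation}
Next, $B(x'-a)=b-Ba$, so
\[
\sum_e(x'_e-a_e)\Delta_e=r^\top\lambda+(g+\zeta)^\top D_2h
\le r^\top\lambda+\theta^\top\bar h+10\eps\Gamma^2\|h\|_1 .
\]
Add \eqref{logs} over all edges, and use $\|u\|_1\le\|h\|_1+\|\lambda\|_1$, identity \eqref{energy} and $z^\top F(z)\le1-\eta K$. The left side of (ii) is then at most $1-\eta K+17\eps\Gamma^2\|h\|_1$. By \eqref{gauge} and the choice of $\eps$, this is at most $2+\kappa\Theta-\eta K$.
\end{proof}

\subsection{Correctness and running time}
Call $x\in\F$ a \emph{witness} if $x_e\sigma_e\ge1/10$ for every edge. Witnesses are never computed.

\begin{lemma}\label{calls}
Consider $k\le N$ successive calls to \texttt{Restrict}, with adaptively chosen costs $\gamma^1,\dots,\gamma^k$. Each call deletes exactly the edges that vanish on its optimal face. The total time, including initialisation, is $\Ot(m+kn+\sum_i|\supp\gamma^i|)$.
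\end{lemma}

\begin{proof}
We show that between calls a witness exists, $\sigma\le N^2\one$, and $\sigma^\top x$ is constant on $\F$.

Initially $\sigma\le4N\one$ and $\sigma^\top x=\sum_v|b_v|y_v\le4m$ on $\F$. Moreover $\sum_{e\ni v}1/\sigma_e\le|b_v|$ for every $v$. Put $x_e=1/(2\sigma_e)$ on the edges not meeting $o$ or $o'$. At every old vertex $v$, send the remainder, which is at least $|b_v|/2$, along its auxiliary edge. This leaves at least $\Sigma$ for $(o,o')$. The resulting flow has $x_e\sigma_e\ge1/2$ everywhere.

\medskip\noindent{\bf The potential:} Consider one call. Let $\F^*$ be its optimal face, and let $\gap(x)$ be $\gamma^\top x$ minus the optimal cost. The slacks change only by multiples of $\gamma$ and by potential differences. Hence every $x$ with $Bx=b$ satisfies
\begin{equation}\label{beta}
\sigma^\top x=\beta+t\gap(x),
\end{equation}
where $t\le9N^6$ is the sum of the values of $\tau$ used so far in the call, and $\beta\ge0$ is the common value of $\sigma^\top x$ on $\F^*$. (A witness is positive, so $\F$ spans this affine space.) For the current witness $x$, define
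\[
\Psi=\beta+\sum_{e\in E}\ln(N^{13}/\sigma_e),\qquad \Omega=\Psi+\tfrac72\,\tau\gap(x).
\]
At the very start $\Psi=O(m\log N)$. At the start of any call $\gap(x)\le N^3$, so $\Omega\le\Psi+7/2$. We show below that a round increases $\Omega$ by at most $2$, and that after the deletions $\Psi$ is at most the last value of $\Omega$. Thus, inductively, $\Psi\le\Omega=O((m+k)\log N)\le N^2$.

This bound keeps the slacks in range. The witness at the start of the call has entries at least $1/(10N^2)$, so \eqref{beta} gives $\sigma_e\le10N^2(\beta+9N^9)$. If $\beta>N^{10}$, then $\sigma_e\le N^{13}\beta$ and $\Psi\ge\beta-N\ln\beta>N^2$, which is impossible. Hence $\beta\le N^{10}$ and $\sigma_e\le N^{13}$. All terms of $\Psi$ are therefore non-negative, and in fact $\beta\le N^2$. Finally $\sigma_e\ge1/(10N)$, because a witness has entries at most $N$.

\medskip\noindent{\bf One round:} Let $x'$ be as in Lemma \ref{step}, and put $x^+=\frac34x+\frac14x'$ and $\sigma^+=\sigma+\Delta$. Then $Bx^+=b$, and
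\[
x_e^+/a_e\ge0.0749+\chi_e/4>0,\qquad a_e\sigma_e^+\ge1-\eps+u_e>0 .
\]
By Lemma \ref{step}(i), we have $\chi_e\ge-\kappa$ if $u_e\ge0.4$, $\chi_e\ge0.2-\kappa$ if $0\le u_e<0.4$, and $\chi_e\ge1-\kappa$ if $-\frac12-\kappa\le u_e<0$. In each case
\begin{equation}\label{margin}
x_e^+\sigma_e^+\ge0.104 .
\end{equation}
We take $x^+$ as the new witness.

By duality, $\Theta$ is the maximum of $\tau\gamma^\top\xi$ subject to $B\xi=0$ and $|\xi|\le a$. Since $x\ge a/11$, each such $\xi$ has $x-\xi/11\in\F$. Thus $\Theta\le11\tau\gap(x)$.

The round changes $\beta$ by $\sum_ex'_e\Delta_e-\tau\gap(x')$, and $\gap(x')=4\gap(x^+)-3\gap(x)$. Lemma \ref{step}(ii) gives
\[
\Psi^++4\tau\gap(x^+)\le\Psi+3\tau\gap(x)+2+\kappa\Theta-\eta K .
\]
The next value of $\tau$ is $9\tau/8$, and $\frac72\cdot\frac98<4$. Therefore
\begin{equation}\label{drop}
\Omega^+\le\Omega-\tfrac12\tau\gap(x)+2+\kappa\Theta-\eta K\le\Omega+2-\Theta/25-\eta K .
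\end{equation}

\noindent{\bf The deletions:} When the loop ends, $\tau\ge N^6$, so $\gap(x)\le N^{-4}$. The vertices of $\F$ outside $\F^*$ have gap at least $1$. Hence $x=(1-\delta)x^*+\delta x''$ with $x^*\in\F^*$, $x''\in\F$ and $0\le\delta\le N^{-4}$.

If $e$ vanishes on $\F^*$, then $a_e\le11x_e\le11N^{-3}$, so $e$ is deleted. Otherwise some vertex of $\F^*$ has value at least $1$ on $e$. Then $\sigma_e\le\beta\le N^2$, so $e$ is kept. For such an edge, \eqref{margin} gives $x^*_e\sigma_e\ge(x_e-N^{-3})\sigma_e\ge0.104-1/N\ge0.1$. So $x^*$ is a witness for the new polytope $\F^*$, on which $\sigma^\top x$ is constant. The deletions only remove non-negative terms from $\Psi$. This completes the induction.

\medskip\noindent{\bf The total time:} Summing \eqref{drop} over all $O(k\log N)$ rounds shows that $\sum(\Theta+K)=\Ot(m+k)$. A heap on the weights finds the edges to delete. The bound now follows from Lemmas \ref{skeleton}(ii) and \ref{step}(iii).
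\end{proof}

We can now analyse Algorithm \ref{main}.

\begin{theorem}\label{thm-greedy}
For any \spa\ instance, a greedy maximum matching can be found with high probability in $\Ot(m_2+(n_1+n_2)R')$ time, where $R'$ is the number of non-zero entries in its profile.
\end{theorem}

\begin{proof}
By Lemma \ref{calls}, the integral points of $\F$ are the matchings after line 2, the maximum matchings after line 3, and the greedy maximum matchings after the loop. By the isolation lemma \cite{MVV87}, line 7 leaves just one of these with probability at least $1-m_2/N$, which suffices if $N$ is a large enough power of $m$. The remaining edges $(s_i,p_j)$ then form that matching.

If the loop makes a call for rank $r$, the current witness is positive on an edge of that rank, so the optimal number of such edges is positive. There are therefore at most $R'+3$ calls. Their supports have total size $O(m)$.
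\end{proof}

\section{Generous maximum matchings in \spa}\label{generous}
To obtain a generous maximum matching, we let the loop run through $r=R,\dots,1$ with cost $+\one_X$. Lemma \ref{calls} immediately gives the bound $\Ot(m_2+(n_1+n_2)R)$. However, a call may now be spent on a rank that turns out to be unused. We avoid this by eliminating runs of unused ranks together.

\begin{theorem}\label{thm-generous}
For any \spa\ instance, a generous maximum matching can be found with high probability in $\Ot(m_2+(n_1+n_2)R')$ time, where $R'$ is the number of non-zero entries in its profile.
\end{theorem}

\begin{proof}
We change only the loop of Algorithm \ref{main}. Choose $A=\Ot(1)$ such that initialisation and any $k\le N$ calls with total support at most $4m$ take at most $A(m+kn)$ steps. This includes listing the cost vectors, for which we keep the edges in a search tree ordered by rank. Put $Z=4An$. We log changes to memory so that calls can be undone.

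Suppose that the ranks above $r$ have been treated. For $1\le j\le r+1$, let $X_j$ be the set of current edges with ranks in $[j,r]$. A \emph{trial} of $j$ runs \texttt{Restrict}$(\one_{X_j})$ for at most $Z$ steps and then undoes it. The trial \emph{passes} if the call finishes and deletes all of $X_j$. By convention $r+1$ passes and $0$ fails. Binary search finds $j$ such that $j+1$ passes and $j$ fails; this does not require the outcomes to be monotone.

Some matching in $\F$ avoids $X_{j+1}$, so we can treat ranks $r,\dots,j+1$ by the single call \texttt{Restrict}$(\one_{X_{j+1}})$. If $j=0$, the loop is finished. Otherwise we also make the call for rank $j$. We retain these two calls if an edge of rank $j$ survives, or if together they took more than $Z$ steps.

In the remaining case all of $X_j$ has been deleted, so the trial of $j$ failed only by running out of time. We undo the two calls, repeat that trial with the same random bits, run it to completion, and retain it. This correctly treats ranks $r,\dots,j$ and takes more than $Z$ steps. In every case we continue with $r=j-1$.

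Let $k$ be the number of iterations and $t$ the time for initialisation and all retained calls. Every iteration but the last either finds a non-zero entry of the optimal profile or retains more than $Z$ steps. Hence $k\le R'+1+t/Z$. At most $2k+3$ calls are retained, and their total support is at most $4m$. They form an execution in which every randomised subroutine succeeds, so
\[
t\le A(m+(2k+3)n)\le A(m+(2R'+5)n)+t/2 .
\]
Thus $t=\Ot(m+nR')$. The discarded work is $\Ot(kZ)=\Ot(n(R'+1)+t)$.
\end{proof}

\section{Lecturer lower quotas}\label{lower}
Suppose that each lecturer also has a lower quota $d_k^-\le d_k^+$. As in \cite{KIMS14}, a matching is \emph{constrained} if $|M(l_k)|\ge d_k^-$ for all $k$, and size and profile are optimised over constrained matchings. None exists if $\sum_kd_k^->n_1$, or if a lecturer with positive lower quota offers no listed project.

Otherwise, give $l'_k$ supply $d_k^+-d_k^-$ and give $\bot$ demand $n_1-\sum_kd_k^-$. Remove any vertex whose supply or demand is zero, and then add $o$ and $o'$ as before. The edge $(l'_k,\bot)$ now carries $|M(l_k)|-d_k^-$. So the integral flows avoiding the auxiliary edges correspond exactly to the constrained matchings. One exists if and only if the first call to \texttt{Restrict} deletes every auxiliary edge. The rest of the analysis is unchanged, and we obtain the following.

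\begin{theorem}
Given a \spa\ instance with lecturer lower quotas, we can decide with high probability in $\Ot(m_2)$ time whether a constrained matching exists. If so, a constrained greedy or generous maximum matching can be found with high probability in $\Ot(m_2+(n_1+n_2)R')$ time, where $R'$ is the number of non-zero entries in its profile.
\end{theorem}

\section{Instances without lecturer quotas}\label{chat}
If lecturers impose no constraints, \spa\ becomes the Capacitated House Allocation problem with Ties. In this case we can first discard all but $O(n_1\log n_1)$ projects, keeping the original ranks on the remaining edges.

\begin{theorem}
If there are no lecturer quotas, a greedy or generous maximum matching can be found with high probability in $\Ot(m_2+n_1R')$ time, where $R'$ is the number of non-zero entries in its profile.
\end{theorem}

\begin{proof}
Make $T=\lfloor\log_2n_1\rfloor+1$ passes over the students. In each pass, each student in turn marks a best unmarked project on her list, if there is one. This takes $O(m_2T)$ time. The \emph{index} of a project is the pass in which it is marked, or $T+1$ if it is never marked.

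Choose an optimal matching $M$ that minimises the sum, over assigned students, of the indices of their projects. Let $k_j$ be the number of students assigned to projects of index greater than $j$. For $1\le j\le T$, each of these students marked in pass $j$ a project that she likes at least as much as her own. That project is full in $M$, since otherwise moving her to it would contradict the choice of $M$. These projects are distinct, so $k_j\le k_{j-1}-k_j$. Hence $k_T\le n_1/2^T<1$, and $M$ uses only marked projects.

At most $n_1T$ projects are marked. The proofs of Theorems \ref{thm-greedy} and \ref{thm-generous} use ranks only as labels on edges, so they apply to the instance restricted to these projects.
\end{proof}

\section{Conclusion}\label{concl}
We have shown that greedy and generous maximum matchings can be found with high probability in $\Ot(m_2+(n_1+n_2)R')$ time. Three questions remain.
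\begin{enumerate}
\item Can the second term be removed for all instances, keeping only polylogarithmic factors? In our algorithm it is the cost of working on the whole skeleton in every round.
\item Can the same bound be obtained deterministically?
\item We have not optimised the logarithmic factors or implemented the algorithms. Is there a variant that is competitive on instances of realistic size?
\end{enumerate}

\end{document}
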